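\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\La}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\adopt}{\mathsf{adopt}}
\newcommand{\drop}{\mathsf{drop}}
\newcommand{\en}{\mathit{en}}
\newcommand{\due}{\mathit{due}}
\newcommand{\Bcap}{\mathit{Bcap}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Hoare}[3]{\{#1\}\;#2\;\{#3\}}

\title{A Complete and Decidable Logic\\ for Propositional GOAL Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A programming logic for agents should prove whatever follows from the specification of their actions. For the language GOAL, de Boer, Hindriks, van der Hoek and Meyer obtained completeness for Hoare triples about a single action, assuming a complete calculus for the actions that update beliefs. In this paper, that assumption is removed and completeness is extended to infinite behaviour. We consider propositional GOAL over infinitely many atoms, with the goal base closed again after each belief update so that the result is a mental state. We give a finitary proof system for the modal $\mu$-calculus over GOAL actions that derives exactly the consequences of any finite action theory about beliefs and enabledness. The logic expresses plans with loops and, for finite programs, the whole temporal logic of GOAL. Its consequence problem is 2EXPTIME-complete, and is hard already for entailment between Hoare triples interpreted over the traces of an agent. For single actions and any fixed belief update function, two persistence axioms make the Hoare system complete relative to the triples about beliefs alone.
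\end{abstract}

\section{Completeness in Agent Programming}

The programmer of a cognitive agent describes what its actions do to its beliefs. What they do to its goals is left to the programming language, whose commitment strategy removes a goal once it is believed to be achieved. A logic for such a language therefore has to supply all the laws about goals that the programmer did not write down.

De Boer, Hindriks, van der Hoek and Meyer \cite{BHHM} gave a logic of this kind for GOAL, a language with declarative goals modelled on UNITY \cite{CM}. Their completeness theorem \cite[Section 4.3]{BHHM} concerns Hoare triples for one basic or conditional action. It assumes that the belief capabilities, including their effects on goals, are already completely axiomatised, and its proof uses weakest preconditions for them. At the temporal level, they characterise \emph{unless} properties by triples over the traces of an agent and give sufficient conditions for \emph{ensures} and \emph{leads to} properties.

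Later work has related agent programs to modal agent logics \cite{HM}, represented a given GOAL agent by a logical theory \cite{Hin}, and formalised the GOAL framework in Isabelle/HOL \cite{Jen}. Complete dynamic logics are known for neighbouring languages: for SimpleAPL, where beliefs and goals are literals \cite{ADLM}, and for plan revision in a version of 3APL with beliefs and plans \cite{RBM}. UNITY logic is relatively complete in the sense of Cook \cite{Kna}. To our knowledge, none of this work axiomatises or decides what follows from a GOAL action theory when beliefs and goals are arbitrary propositional formulas and the belief updates are known only through that theory.

In this paper, we do both. We assume infinitely many atoms, and we make one correction to the operational semantics, explained in Section~\ref{sec:goal}. Our main result (Theorem~\ref{thm:main}) is a sound and complete proof system for the consequences of any finite action theory about beliefs and enabledness. The theory need not determine the actions, and weakest preconditions need not exist among the mental state formulas. Conclusions may be arbitrary sentences of the modal $\mu$-calculus about beliefs and goals. For an agent with a finite program and finitely generated initial goals, every temporal property that follows from the action theory thus becomes derivable (Theorem~\ref{thm:agent}). The consequence problem is 2EXPTIME-complete (Theorem~\ref{thm:complexity}). We begin by strengthening the theorem of \cite{BHHM} within its own assertion language (Theorem~\ref{thm:hoare}).

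The logic of fixed points is taken from the literature \cite{Koz,Wal,EJ}. Our way of moving actions through fixed points follows van Benthem and Ikegami \cite{BI} and resembles partial model checking \cite{And}. The lower bound adapts Reif's technique for games with private information \cite{Rei}. Our contribution lies in identifying the laws of goals and in proving that there are no others.

\section{The Language GOAL}\label{sec:goal}

We recall the definitions of \cite{BHHM} in the form in which they will be used.

\subsection{Mental States}

Let $\La$ be a propositional language with countably infinitely many atoms. We write $\Cn(\Sigma)$ for the set of classical consequences of $\Sigma$, and put
\[
\up\Delta=\{\psi\in\La\mid \delta\models\psi\text{ for some }\delta\in\Delta\}.
\]
We often use the following fact. If the atom of a literal $\ell$ occurs in neither $\psi$ nor $\chi$, then $\psi\wedge\ell\models\chi$ iff $\psi\models\chi$.

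\begin{definition}[mental state]
A \emph{mental state} is a pair $\langle\Sigma,\Gamma\rangle$ of possibly infinite subsets of $\La$ such that the belief base $\Sigma$ is consistent, each member of the goal base $\Gamma$ is satisfiable, and $\Gamma=\up\Gamma\setminus\Cn(\Sigma)$. In this state, $\B\psi$ is true iff $\Sigma\models\psi$, and $\G\psi$ is true iff $\psi\in\Gamma$. \emph{Mental state formulas} are the Boolean combinations of $\top$ and formulas $\B\psi$ and $\G\psi$. Those without $\G$ are \emph{belief formulas}.
\end{definition}

A consistent set $\Sigma$ and a set $\Delta$ of satisfiable formulas \emph{generate} the mental state
\[
\gen(\Sigma,\Delta)=\langle\Sigma,\up\Delta\setminus\Cn(\Sigma)\rangle .
\]
Members of $\Delta$ that follow from $\Sigma$ can be omitted without changing this state.

\begin{definition}[type]
Let $\Phi\subseteq\La$ be finite. A \emph{type} over $\Phi$ is a conjunction, true in some mental state, that consists of one of $\B\psi,\neg\B\psi$ and one of $\G\psi,\neg\G\psi$ for each $\psi\in\Phi$. Its part without $\G$ is a \emph{belief type}.
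\end{definition}

A conjunction $t$ of this shape is a type iff $\gen(\{\psi\mid\B\psi\in t\},\{\psi\mid\G\psi\in t\})$ is defined and satisfies $t$. Hence the types can be listed in exponential time by means of truth tables. The next lemma realises a type in a way that leaves room for goals which the type does not reveal.

\begin{lemma}[marked goals]\label{lem:marked}
Let $t$ be a type over $\Phi$, let $\Sigma$ be a belief base with the belief type of $t$, and suppose that
\[
\{\psi\mid\G\psi\in t\}\subseteq\Psi\subseteq\{\psi\mid\B\psi\in t\text{ or }\G\psi\in t\}.
\]
For $\psi\in\Psi$, let $\ell_\psi$ be a literal whose atom does not occur in $\Phi$. Then $\gen(\Sigma,\{\psi\wedge\ell_\psi\mid\psi\in\Psi\})$ has type $t$.
\end{lemma}

\begin{proof}
The members of $\Psi$ are satisfiable, and hence so are the generators. A formula $\chi\in\Phi$ is a goal of the generated state iff $\neg\B\chi\in t$ and $\psi\models\chi$ for some $\psi\in\Psi$. If $\G\chi\in t$, this holds with $\psi=\chi$. Conversely, if it holds, then $\psi$ is not believed, so $\G\psi\in t$. The closure condition, applied to any state of type $t$, now gives $\G\chi\in t$.
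\end{proof}

\subsection{Agents and their Operational Semantics}

Fix a nonempty set $\Bcap$ of \emph{belief capabilities}, denoted by $a$. The \emph{goal actions}, denoted by $g$, are $\adopt(\phi)$ and $\drop(\phi)$ for $\phi\in\La$. The letter $c$ ranges over capabilities of both kinds. An \emph{update function} $\T$ is a partial function that takes a belief capability and a belief base to a belief base.

\begin{definition}[mental state transformer]\label{def:M}
Let $s=\langle\Sigma,\Gamma\rangle$. In $s$, the capability $a$ is \emph{enabled} iff $\T(a,\Sigma)$ is defined, $\adopt(\phi)$ is enabled iff $\phi$ is satisfiable and $\Sigma\not\models\phi$, and $\drop(\phi)$ is always enabled. If $c$ is not enabled, then $\M(c,s)=s$. Otherwise,
\begin{align*}
\M(a,s)&=\gen(\T(a,\Sigma),\Gamma),\\
\M(\adopt(\phi),s)&=\gen(\Sigma,\Gamma\cup\{\phi\}),\\
\M(\drop(\phi),s)&=\langle\Sigma,\{\psi\in\Gamma\mid\psi\not\models\phi\}\rangle .
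\end{align*}
\end{definition}

The first clause contains our correction. Definition 2.8 of \cite{BHHM} only deletes the achieved goals, which can violate the closure condition on mental states (see Section~\ref{sec:example}). We take the least goal base containing the remaining goals. The two clauses agree whenever the original one returns a mental state.

If $a$ takes the belief base $\Sigma$ to $\Sigma'$, where $\Sigma'=\Sigma$ when $a$ is not enabled, then
\begin{equation}\label{eq:gen}
\M(a,\gen(\Sigma,\Delta))=\gen(\Sigma',\Delta)\qquad\text{provided }\Delta\cap\Cn(\Sigma)=\emptyset .
\end{equation}
Indeed, the proviso puts the old goal base between $\Delta$ and $\up\Delta$.

A \emph{conditional action} $b=\theta\to do(c)$, with $\theta$ a mental state formula, acts as $c$ if $\theta$ is true and leaves the state unchanged otherwise. An \emph{agent} $A$ consists of an initial mental state and a program $\Pi$, which in this paper is a finite nonempty set of conditional actions. Its meaning $S_A$ is the set of \emph{fair traces}: the infinite executions from the initial state in which each $b\in\Pi$ is scheduled infinitely often. Every finite execution extends to a fair trace.

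\section{An Example: Goals that Return}\label{sec:example}

Consider a shopping agent that believes it is on its home page and has the goal $\mathit{home}\wedge\mathit{bought}$. At this point $\mathit{home}$ is not one of its goals. When it moves to a bookstore, it gives up the belief $\mathit{home}$, and the closure condition makes $\mathit{home}$ a goal. This behaviour is described in \cite[Section 4.2.2]{BHHM}, but merely deleting achieved goals does not produce it.

The second conjunct of the goal could have been any unachieved formula, including one that our assertions never mention. This is why an argument by weakest preconditions cannot handle capabilities that give up beliefs.

\begin{proposition}[no weakest precondition]\label{prop:wp}
Suppose that $\Sigma\models\psi$ and that $\T(a,\Sigma)$ is defined and does not entail $\psi$. Then no mental state formula is true in exactly those $s$ for which $\M(a,s)\models\G\psi$.
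\end{proposition}

\begin{proof}
Given a candidate $\rho$, let $\Phi$ contain $\psi$ and the arguments of $\B$ and $\G$ in $\rho$. Choose a literal $\ell$ with $\Sigma\not\models\ell$ whose atom does not occur in $\Phi$. By Lemma~\ref{lem:marked}, the states $\langle\Sigma,\emptyset\rangle$ and $\gen(\Sigma,\{\psi\wedge\ell\})$ agree on $\rho$. By \eqref{eq:gen}, $\G\psi$ holds after $a$ in the second case only.
\end{proof}

\section{A Complete Logic for GOAL}

We first treat single actions for a fixed update function. We then introduce fixed points and action theories, present the proof system, and prove it complete.

\subsection{Hoare Triples}

Let $\rho,\sigma$ be mental state formulas and $S$ a capability or conditional action. As in \cite[Section 4.3]{BHHM}, the triple $\Hoare{\rho}{S}{\sigma}$ is \emph{valid for $\T$} if $S$ takes every mental state satisfying $\rho$ to one satisfying $\sigma$. It is a \emph{belief triple} if $S\in\Bcap$ and $\rho,\sigma$ are belief formulas.

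For a goal action $g$, put
\[
(\G\psi)^g=\begin{cases}
\neg\B\psi&\text{if $g=\adopt(\phi)$, $\phi$ is satisfiable and $\phi\models\psi$,}\\
\bot&\text{if $g=\drop(\phi)$ and $\psi\models\phi$,}\\
\G\psi&\text{otherwise.}
\end{cases}
\]
In the first two cases we say that $g$ \emph{affects} $\psi$. Let $\sigma^g$ result from making these replacements in $\sigma$. By Definition~\ref{def:M},
\begin{equation}\label{eq:subst}
s\models\sigma^g\quad\text{iff}\quad\M(g,s)\models\sigma .
\end{equation}
This is essentially the Substitution Lemma of \cite{BHHM}. It also covers an $\adopt(\phi)$ that is disabled because $\phi$ is believed, since every affected $\psi$ is then believed too.

\begin{definition}[the system $H^+$]
The axioms of $H^+$ are $\Hoare{\sigma^g}{g}{\sigma}$ and the persistence axioms
\[
\Hoare{\G\psi}{a}{\B\psi\vee\G\psi},\qquad
\Hoare{\neg\B\psi\wedge\neg\G\psi}{a}{\neg\G\psi}.
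\]
Its rules are the usual rules of consequence, conjunction and disjunction, and the following rule: from $\Hoare{\rho\wedge\theta}{c}{\sigma}$ and the validity of $\rho\wedge\neg\theta\to\sigma$, infer $\Hoare{\rho}{\theta\to do(c)}{\sigma}$.
\end{definition}

Only the second persistence axiom has no counterpart in \cite{BHHM}.

\begin{theorem}[completeness for single actions]\label{thm:hoare}
For every update function $\T$, a triple is valid for $\T$ iff it is derivable in $H^+$ from belief triples valid for $\T$.
\end{theorem}

\begin{proof}
Both before and after $a$, the goals are the members of $\up\Gamma$ that are not believed, where $\Gamma$ is the old goal base. This gives the persistence axioms, and the rest of soundness is immediate.

A valid triple for a goal action is derivable by \eqref{eq:subst} and consequence. A triple for a conditional action is valid iff both premises of its rule are. It remains to derive a valid triple $\Hoare{\rho}{a}{\sigma}$. Let $\Phi$ consist of the arguments of $\B$ and $\G$ in $\rho$ and $\sigma$. If $\rho$ is unsatisfiable, use $\Hoare{\bot}{a}{\bot}$. Otherwise, by disjunction and consequence, we may assume that $\rho$ is a type $t$, with belief type $\beta$.

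Let $\beta'$ be the disjunction of the belief types of all $\M(a,s)$ with $s\models\beta$. From the valid belief triple $\Hoare{\beta}{a}{\beta'}$ and the persistence axioms we derive $\Hoare{t}{a}{\pi}$, where
\[
\pi=\beta'\wedge\bigwedge_{\G\psi\in t}(\B\psi\vee\G\psi)\wedge
\bigwedge_{\neg\B\psi,\,\neg\G\psi\in t}\neg\G\psi .
\]
It suffices to show that every type $t'$ implying $\pi$ implies $\sigma$. Since $t'$ implies $\beta'$, the capability $a$ takes some $\Sigma$ of belief type $\beta$ to some $\Sigma'$ with the belief type of $t'$. Let $\Psi=\{\psi\mid\G\psi\in t\text{ or }\G\psi\in t'\}$. By the definition of $\pi$, both $t$ and $t'$ imply $\B\psi\vee\G\psi$ for each $\psi\in\Psi$.

Choose a literal $\ell$ with $\Sigma\not\models\ell$ whose atom does not occur in $\Phi$, and put $\Delta=\{\psi\wedge\ell\mid\psi\in\Psi\}$. By Lemma~\ref{lem:marked}, $\gen(\Sigma,\Delta)$ has type $t$ and $\gen(\Sigma',\Delta)$ has type $t'$. By \eqref{eq:gen}, $a$ takes the first state to the second. Hence the second satisfies $\sigma$, and $t'$ implies $\sigma$.
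\end{proof}

\subsection{Fixed Points and Action Theories}

To speak about more than one step, we use the modal $\mu$-calculus \cite{Koz} with simultaneous fixed points.

\begin{definition}[formulas]
Formulas are given by
\[
\varphi::=\top\mid\B\psi\mid\G\psi\mid\en(a)\mid X\mid\neg\varphi\mid\varphi\wedge\varphi\mid[c]\varphi\mid\mu_i\vec X.\vec\varphi ,
\]
where $\psi\in\La$ and the variables $\vec X$ occur only positively in $\vec\varphi$. Given $\T$, formulas denote sets of mental states, and variables range over such sets. The formula $\en(a)$ says that $a$ is enabled, and $[c]\varphi$ holds in $s$ iff $\varphi$ holds in $\M(c,s)$. The tuple $\mu\vec X.\vec\varphi$, with components $\mu_i\vec X.\vec\varphi$, is the least solution of $\vec X=\vec\varphi$.
\end{definition}

A \emph{sentence} has no free variables. The \emph{depth} of a formula counts nested modalities and fixed points. Greatest fixed points $\nu$ are defined by duality, and $\langle c\rangle$ is $\neg[c]\neg$. For a goal action, $\en(g)$ abbreviates $\top$, $\bot$ or $\neg\B\phi$, according to Definition~\ref{def:M}. For a word $u=g_1\cdots g_k$ of goal actions, $[u]$ is $[g_1]\cdots[g_k]$. For a finite set $K$ of capabilities,
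\[
\Box_K\varphi=\nu X.\Bigl(\varphi\wedge\bigwedge_{c\in K}[c]X\Bigr),\qquad
\Diamond_K\varphi=\neg\Box_K\neg\varphi .
\]
For $b=\theta\to do(c)$ we put $[b]\varphi=(\theta\wedge[c]\varphi)\vee(\neg\theta\wedge\varphi)$. Plans, with mental state formulas as tests, are covered by the usual abbreviations:
\begin{align*}
[\pi;\pi']\varphi&=[\pi][\pi']\varphi,&[\pi+\pi']\varphi&=[\pi]\varphi\wedge[\pi']\varphi,\\
[\theta?]\varphi&=\theta\to\varphi,&[\pi^*]\varphi&=\nu X.(\varphi\wedge[\pi]X).
\end{align*}
The triple $\Hoare{\rho}{S}{\sigma}$ corresponds to the sentence $\rho\to[S]\sigma$.

\begin{definition}[action theory]
A formula is \emph{goal-free} if it contains neither $\G$ nor a goal action. An \emph{action theory} $\Theta$ is a finite set of goal-free sentences. A \emph{model} of $\Theta$ is an update function that makes these sentences true in all mental states. We write $\Theta\models\varphi$ if every model of $\Theta$ makes $\varphi$ true in all mental states.
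\end{definition}

The effect axioms, frame axioms and enabledness axioms that a programmer supplies in \cite[Section 4.2.1]{BHHM} are goal-free sentences.

\subsection{The Proof System}

We write $\Theta\vdash\varphi$ if $\varphi$ is derivable in the system of Table~\ref{tab:system} with the members of $\Theta$ as further axioms.

\begin{table}[ht]
\centering
\fbox{\begin{tabular}{lp{9.2cm}}
Mu & substitution instances of valid formulas of the modal $\mu$-calculus\\
Men & mental state formulas true in all mental states\\
Det & $[c]\neg\varphi\leftrightarrow\neg[c]\varphi$\\
Idle & $\neg\en(c)\to([c]\varphi\leftrightarrow\varphi)$\\
Eff & $[g]\B\psi\leftrightarrow\B\psi$, \ $[g]\en(a)\leftrightarrow\en(a)$, \ $[g]\G\psi\leftrightarrow(\G\psi)^g$\\
Over & $[g][u][g]\varphi\leftrightarrow[u][g]\varphi$\\
Comm & $\en(g)\to([g][a]\varphi\leftrightarrow[a][g]\varphi)$\\
Pers & $\Diamond_K\G\psi\to\bigl((\B\psi\vee\G\psi)\wedge[a](\B\psi\vee\G\psi)\bigr)$, for $K\subseteq\Bcap$\\[2mm]
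MP & from $\varphi$ and $\varphi\to\varphi'$ infer $\varphi'$\\
Nec & from $\varphi$ infer $\Box_K\varphi$\\
Sub & substitute formulas for free variables, avoiding capture\\
Ind & from $\Box_KQ(\vec X)\to Q(\vec\varphi)$ infer $Q(\mu\vec X.\vec\varphi)$, where $Q(\vec X)$ is a conjunction of formulas $[u]X_i\to\theta$ with no $X_j$ free in $\theta$\\
Ex & from $\neg\beta$ infer $\bot$, for a belief type $\beta$
\end{tabular}}
\caption{Axioms and rules; $u$ ranges over words of goal actions}
\label{tab:system}
\end{table}

In Mu, validity refers to arbitrary Kripke structures. By Walukiewicz's theorem \cite{Wal}, these formulas are generated by Kozen's finitely many schemes, with simultaneous fixed points defined by nesting. The formulas in Men are axiomatised in \cite[Theorem 2.5]{BHHM}. Mu, MP and Nec give necessitation for $[c]$ and the rule that a least fixed point implies every prefixed point. With Sub, they allow the replacement of provable equivalents. By Det, modalities commute with all Boolean connectives.

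The laws specific to goals are Over, Comm and Pers. The first says that a goal action overwrites its own earlier effect. The second lets an enabled goal action be postponed past a belief update. The third extends blind commitment to the returning goals of Section~\ref{sec:example}. The rule Ind is a form of Scott induction, and plays a part similar to the action rule of \cite{BMS}. The rule Ex records that an action theory must hold for every belief base.

\begin{lemma}[soundness]\label{lem:sound}
If $\Theta\vdash\varphi$ for a sentence $\varphi$, then $\Theta\models\varphi$.
\end{lemma}

\begin{proof}
Fix a model of $\Theta$. We show that derivable formulas are true in all states under all valuations of the variables. This is clear for Mu, Men, Det, Idle and Eff, and it is preserved by MP, Nec and Sub. The premise of Ex never has this property.

\emph{Over.} Goal actions preserve $\Sigma$. For fixed $\Sigma$, each of them adds or removes a fixed set of formulas. The first $g$ thus changes only the membership of formulas whose membership is set again by the last $g$.

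\emph{Comm.} If $a$ is not enabled, both orders act as $g$. Otherwise let $\Sigma'=\T(a,\Sigma)$. For an enabled $\adopt(\phi)$, both orders give $\gen(\Sigma',\Gamma\cup\{\phi\})$. This includes the case $\Sigma'\models\phi$, in which the postponed adoption is idle.

For $\drop(\phi)$, let $D=\{\psi\mid\psi\models\phi\}$. It suffices to prove $\up(\Gamma\setminus D)=(\up\Gamma)\setminus D$. The inclusion from left to right is immediate. Suppose that $\gamma\in\Gamma$, $\gamma\models\psi$ and $\psi\not\models\phi$. Take a valuation satisfying $\Sigma$ and falsifying $\gamma$. Take a literal $\ell$, false under this valuation, whose atom occurs in neither $\psi$ nor $\phi$. Then $\gamma'=\gamma\vee(\psi\wedge\ell)$ follows from $\gamma$ but not from $\Sigma$, so $\gamma'\in\Gamma$. Moreover $\gamma'\models\psi$ and $\gamma'\not\models\phi$. Hence $\psi\in\up(\Gamma\setminus D)$.

\emph{Pers.} Belief capabilities never enlarge $\up\Gamma$, so the antecedent implies $\psi\in\up\Gamma$. Both now and after $a$, each member of $\up\Gamma$ is believed or is a goal.

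\emph{Ind.} Fix the values of the other variables, and consider the tuples of sets $\vec X$ for which $Q(\vec X)$ holds in all states. They include the tuple of empty sets. They are closed under unions, since $[u]$ takes inverse images under a function. By the premise, they are closed under the operator $\vec\varphi$. By transfinite induction they include its least fixed point.
\end{proof}

\subsection{Eliminating Goal Actions}

We remove goal actions from a formula by postponing them indefinitely. By Over, only finitely many words of postponed actions are needed.

Fix a finite set $H$ of goal actions, and consider words over $H$ without repeated letters. Let $u\cdot g$ result from deleting $g$ from $u$, if present, and appending $g$. Write $v\sqsubseteq u$ if $v$ results from $u$ by deleting zero or more $\adopt$ actions. Let $e_{u,v}$ be the conjunction of $\en(g)$ for the letters of $v$ and $\neg\en(g)$ for the other letters of $u$. A set $W$ of such words is \emph{closed} if, with $u$, it contains all $u\cdot g$ for $g\in H$ and all $v\sqsubseteq u$.

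\begin{definition}[translation]
Let $W$ be closed and $u\in W$. For a formula $\varphi$ whose goal actions belong to $H$, we define $\varphi^u$ as follows. The translation fixes $\top$, $\B\psi$ and $\en(a)$, and commutes with the Boolean connectives. Each $X^u$ is a new variable. The formula $(\G\psi)^u$ is $(\G\psi)^g$ for the last letter $g$ of $u$ that affects $\psi$, and is $\G\psi$ if there is none. Finally,
\begin{align*}
([g]\varphi)^u&=\varphi^{u\cdot g},\\
([a]\varphi)^u&=\bigvee_{v\sqsubseteq u}\bigl(e_{u,v}\wedge[a]\varphi^v\bigr),\\
(\mu_i\vec X.\vec\varphi)^u&=\mu_{(i,u)}(X_j^v)_{j,\,v\in W}.(\varphi_j^v)_{j,\,v\in W}.
\end{align*}
\end{definition}

The translation preserves positivity, and its result contains no goal actions.

\begin{lemma}[Elimination Lemma]\label{lem:elim}
For such a sentence $\varphi$ and $u\in W$, we have $\vdash[u]\varphi\leftrightarrow\varphi^u$.
\end{lemma}

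\begin{proof}
We prove the equivalence for all formulas and all $u\in W$ by induction on $\varphi$, where each free variable $X^v$ on the right is replaced by $[v]X$. The cases of atoms and Boolean connectives follow from Eff and Det, and the case of variables is trivial. The case $[g]\varphi$ follows from Over.

For $[a]\varphi$, we first show that, for all formulas $\theta$ and all $v\sqsubseteq u$,
\begin{equation}\label{eq:push}
\vdash e_{u,v}\to([u][a]\theta\leftrightarrow[a][v]\theta).
\end{equation}
Use induction on the length of $u$, the empty word being trivial. Let $u=u'g$. By Eff and Det, $[u']\en(g)$ is equivalent to $\en(g)$. Applying $[u']$ to Comm and to Idle therefore shows that $[u'][g][a]\theta$ is equivalent to $[u'][a][g]\theta$ under $\en(g)$, and to $[u'][a]\theta$ under $\neg\en(g)$. The claim for $u'$ gives \eqref{eq:push}. Since $\drop$ actions are always enabled, $\bigvee_{v\sqsubseteq u}e_{u,v}$ is a tautology. Together with the induction hypothesis for $\varphi$, this settles the case.

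For fixed points, put $M_i=\mu_i\vec X.\vec\varphi$. Let $F_{i,v}$ be $\varphi_i^v$, regarded as an operator in the variables $X_j^w$, with its other free variables replaced as above. Let $N_{i,v}$ be the components of the least fixed point of $\vec F$. We must derive $[v]M_i\leftrightarrow N_{i,v}$. The induction hypothesis is
\begin{equation}\label{eq:ih}
\vdash[v]\varphi_i\leftrightarrow F_{i,v}\bigl(([w]X_j)_{j,w}\bigr).
\end{equation}
Substitute $\vec M$ for $\vec X$ and use $M_i\leftrightarrow\varphi_i(\vec M)$. This shows that $([v]M_i)_{i,v}$ is provably a fixed point of $\vec F$, so $\vdash N_{i,v}\to[v]M_i$.

For the converse, put $Q(\vec X)=\bigwedge_{i,v}([v]X_i\to N_{i,v})$, and let $K$ contain all capabilities involved. Since $\vec F$ is monotone, Mu gives
\[
\vdash\Box_KQ(\vec X)\to\Bigl(F_{i,v}\bigl(([w]X_j)_{j,w}\bigr)\to F_{i,v}(\vec N)\Bigr).
\]
With \eqref{eq:ih} and $F_{i,v}(\vec N)\leftrightarrow N_{i,v}$, we obtain $\vdash\Box_KQ(\vec X)\to Q(\vec\varphi)$. Now Ind yields $Q(\vec M)$, as required.
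\end{proof}

\subsection{The Completeness Theorem}

Sentences without goal actions can be evaluated on trees. We show that an unprovable sentence fails on a tree, and then turn suitable trees into an update function. Fix a finite set $\Phi\subseteq\La$ and a finite nonempty set $K\subseteq\Bcap$. A sentence is \emph{plain} if all its capabilities belong to $K$ and all arguments of $\B$ and $\G$ in it belong to $\Phi$.

\begin{definition}[tree]
A \emph{tree} is a nonempty prefix-closed subset of $K^*$ whose nodes are labelled with truth values for $\B\psi$ and $\G\psi$, for $\psi\in\Phi$. At a node $w$, the formula $\en(a)$ is true iff $wa$ is a node. In that case $a$ leads to $wa$, and otherwise it leads back to $w$. A plain sentence is \emph{tree-valid} if it holds at the root of every tree.
\end{definition}

\begin{lemma}[Tree Lemma]\label{lem:tree}
Every tree-valid plain sentence $\chi$ is provable. If $\chi$ has depth $d$, its tree-validity is equivalent to the Kripke validity of a formula computable in time polynomial in $2^d|\chi|+|K|$.
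\end{lemma}

\begin{proof}
Push negations down to the atoms, using Det and greatest fixed points. Then replace each $[a]\theta$, from the inside out, by
\[
(\neg\en(a)\wedge\theta)\vee(\en(a)\wedge\langle a\rangle\theta).
\]
By Det and Idle, the result $\chi'$ is provably equivalent to $\chi$. The two are also equivalent on trees. Regard $\B\psi$, $\G\psi$ and $\en(a)$ as proposition letters. We claim that $\chi$ is tree-valid iff
\begin{equation}\label{eq:serial}
\Bigl(\Box_K\bigwedge_{a\in K}\langle a\rangle\top\Bigr)\to\chi'
\end{equation}
is valid on Kripke structures. One direction holds because trees satisfy the antecedent.

For the other, take a point of a Kripke structure that satisfies the antecedent. Unravel the structure from this point, choosing one $a$-successor wherever $\en(a)$ is true and none elsewhere. This gives a tree and a map $h$ from it to the structure that preserves labels and the edges from $w$ to $wa$. The modalities of $\chi'$ are diamonds guarded by $\en(a)$. Hence, by induction on subformulas and on approximants of fixed points, truth of $\chi'$ at $w$ implies its truth at $h(w)$. If $\chi$ is tree-valid, then $\chi'$ therefore holds at the given point. This proves the claim.

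If \eqref{eq:serial} is valid, it is an instance of Mu. Its antecedent is provable by Det and Nec, so $\chi$ is provable.
\end{proof}

Let $\Lambda$ be the conjunction of the disjunction of all types over $\Phi$ and the instances of Pers for this $K$, all $\psi\in\Phi$ and all $a\in K$. It is a provable plain sentence. The next lemma shows that no further constraint on goals is needed.

\begin{lemma}[Realisation Lemma]\label{lem:real}
Let $\Theta$ be an action theory consisting of plain sentences. Suppose that finitely many trees satisfy $\Lambda\wedge\bigwedge\Theta$ at every node, and that each belief type over $\Phi$ occurs at one of their roots. Then $\Theta$ has a model in which, for every node, some mental state satisfies the same plain sentences as that node.

Moreover, let a belief base $\Sigma_0$ and a root with its belief type be given. Then the model can be chosen so that all states with belief base $\Sigma_0$ satisfy the same goal-free plain sentences as that root.
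\end{lemma}

\begin{proof}
Regard the trees as disjoint. Choose distinct atoms $r_\psi$ for $\psi\in\Phi$ and $z_w$ for the nodes $w$, none of which occurs in $\Phi$. If $\Sigma_0$ is equivalent to a finite set, avoid the atoms of that set as well. Call $\psi\in\Phi$ \emph{live} at $w$ if $\Diamond_K\G\psi$ holds at $w$, and define
\begin{align*}
\Sigma_w&=\{\psi\in\Phi\mid w\models\B\psi\}\cup\{r_\psi\mid\psi\text{ is not live at }w\}\cup\{z_w\},\\
\Delta_w&=\{\psi\wedge r_\psi\mid\psi\text{ is live at }w\}.
\end{align*}
The label of $w$ is a type, so $\Sigma_w$ is consistent and has the belief type of $w$. Every $\psi$ with $w\models\G\psi$ is live at $w$. By the first conjunct in Pers, $w\models\B\psi\vee\G\psi$ for every live $\psi$. By Lemma~\ref{lem:marked}, the state $s_w=\gen(\Sigma_w,\Delta_w)$ therefore has the type of $w$.

Because of the atoms $z_w$, the finite sets $\Sigma_w$ are pairwise inequivalent, and none is equivalent to $\Sigma_0$. Select one root for each belief type, using the given root for the belief type of $\Sigma_0$. For a belief base $\Sigma$, let $n(\Sigma)=w$ if $\Sigma$ is equivalent to $\Sigma_w$. If there is no such $w$, let $n(\Sigma)$ be the selected root with the belief type of $\Sigma$. Put
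\[
\T(a,\Sigma)=\Sigma_{n(\Sigma)a}\quad\text{if $a\in K$ and $n(\Sigma)a$ is a node,}
\]
and leave $\T$ undefined otherwise.

The map $\langle\Sigma,\Gamma\rangle\mapsto n(\Sigma)$ commutes with the actions in $K$. It preserves $\B\psi$ for $\psi\in\Phi$ and $\en(a)$ for $a\in K$. By bisimulation invariance, it preserves goal-free plain sentences. Thus $\T$ is a model of $\Theta$, and the claim about $\Sigma_0$ holds.

It remains to show that $w\mapsto s_w$ commutes with each $a\in K$, for then it preserves all plain sentences. If $wa$ is not a node, then $a$ is idle at both $w$ and $s_w$. Suppose that $wa$ is a node. No member of $\Delta_w$ follows from $\Sigma_w$, since $r_\psi$ does not occur in $\Sigma_w$ when $\psi$ is live. By \eqref{eq:gen},
\[
\M(a,s_w)=\gen(\Sigma_{wa},\Delta_w).
\]
Clearly $\Delta_{wa}\subseteq\Delta_w$. Let $\psi$ be live at $w$ but not at $wa$. The second conjunct in Pers gives $wa\models\B\psi\vee\G\psi$, and $\G\psi$ is false there, so $\psi\in\Sigma_{wa}$. Also $r_\psi\in\Sigma_{wa}$. Thus all members of $\Delta_w\setminus\Delta_{wa}$ follow from $\Sigma_{wa}$ and can be omitted. Hence $\M(a,s_w)=s_{wa}$.
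\end{proof}

\begin{theorem}[Soundness and Completeness]\label{thm:main}
For every finite set $\Theta$ of goal-free sentences and every sentence $\varphi$,
\[
\Theta\vdash\varphi\quad\Longleftrightarrow\quad\Theta\models\varphi .
\]
\end{theorem}

\begin{proof}
Let $W$ consist of all words without repetition over the goal actions of $\varphi$, and put $\chi=\varphi^\epsilon$, where $\epsilon$ is the empty word. By Lemma~\ref{lem:elim}, $\vdash\varphi\leftrightarrow\chi$. Choose $\Phi$ and $K$ so that $\chi$ and the members of $\Theta$ are plain, and put $\Omega=\Box_K(\Lambda\wedge\bigwedge\Theta)$. Then $\Theta\vdash\Omega$. We show that the following are equivalent:
\begin{enumerate}
\item[(a)] $\Theta\vdash\varphi$;
\item[(b)] $\Theta\models\varphi$;
\item[(c)] $\Omega\to\chi$ is tree-valid, or $\Omega\to\neg\beta$ is tree-valid for some belief type $\beta$ over $\Phi$.
\end{enumerate}
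Lemma~\ref{lem:sound} shows that (a) implies (b). If (c) holds, Lemma~\ref{lem:tree} gives $\Theta\vdash\chi$ or $\Theta\vdash\neg\beta$. Either yields (a), the latter by Ex.

If (c) fails, there is a tree whose root satisfies $\Omega\wedge\neg\chi$, and for each $\beta$ there is a tree whose root satisfies $\Omega\wedge\beta$. Lemma~\ref{lem:real} gives a model of $\Theta$ and a mental state in which $\chi$ is false. By soundness, $\varphi$ is false there too, so (b) fails.
\end{proof}

\section{Proving Properties of Agents}

We now apply the completeness theorem to the traces of a particular agent, and then determine the cost of verification.

\subsection{Temporal Properties}

The temporal logic of \cite[Section 4.4]{BHHM} builds formulas from mental state formulas, enabledness formulas and $\mathbf{init}$ by means of Boolean connectives and weak until. The formula $\mathbf{init}$ holds at the first position only, and $S_A\models\tau$ means that $\tau$ holds at every position of every fair trace of $A$. The following translation is standard (cf.\ \cite{Dam}).

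\begin{lemma}\label{lem:temporal}
For every program $\Pi$ and temporal formula $\tau$, one can compute in exponential time a sentence $\mathsf{All}_\Pi\tau$ of constant depth with the following property. For every $\T$, it holds in $s$ iff $S_A\models\tau$ for the agent $A$ with program $\Pi$ and initial state $s$.
\end{lemma}

\begin{proof}
Describe a step by a pair $(\alpha,b)$, where $b\in\Pi$ and $\alpha$ is a conjunction fixing the truth values of the belief, goal and enabledness atoms of $\tau$. Linear temporal formulas translate in exponential time into B\"uchi automata \cite{VW}. Take such an automaton, with initial state $q_0$, for the sequences in which each $b\in\Pi$ occurs infinitely often and $\tau$ fails at some position.

For each state $p$ of the automaton, let $F_p$ be the disjunction of $\alpha\wedge[b]Z_{p'}$ over its transitions from $p$ to $p'$ with label $(\alpha,b)$. Here $Z_{p'}$ is $Y_{p'}$ if $p'$ is accepting, and $X_{p'}$ otherwise. The formula $\mu_q\vec X.\vec F$ says that some nonempty finite execution leads the automaton from $q$ to an accepting state $p'$ and ends in $Y_{p'}$. Hence $\nu_{q_0}\vec Y.(\mu_q\vec X.\vec F)_q$ says that some infinite execution is accepted. Let $\mathsf{All}_\Pi\tau$ be its negation.
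\end{proof}

The triples $\Hoare{\rho}{b}{\sigma}$ used in the temporal theorems of \cite{BHHM} are interpreted over the traces of an agent with $b\in\Pi$. We call them \emph{trace triples}. Such a triple holds iff the initial state satisfies
\[
\nu X.\Bigl((\rho\to[b]\sigma)\wedge\bigwedge_{b'\in\Pi}[b']X\Bigr).
\]

Let the initial state of $A$ be $\gen(\Sigma_0,\{\gamma_1,\dots,\gamma_k\})$, with the $\gamma_i$ distinct, and let $\mathsf{true}$ be a tautology of $\La$. The word
\[
u_0=\drop(\mathsf{true})\,\adopt(\gamma_1)\cdots\adopt(\gamma_k)
\]
takes every state with belief base $\Sigma_0$ to this initial state. Given $\Theta$ and $\varphi$, let $\Phi$ consist of the arguments of $\B$, $\G$ and $\adopt$ in $\Theta$ and $[u_0]\varphi$. Let $\beta_0$ be the belief type of $\Sigma_0$ over $\Phi$.

\begin{theorem}[completeness for agents]\label{thm:agent}
Let $A$ have finitely generated initial goals, as above, and let $\Theta$ be an action theory. A sentence $\varphi$ holds in the initial state of $A$ under every model of $\Theta$ iff $\Theta\vdash\beta_0\to[u_0]\varphi$. In particular, for every temporal formula $\tau$,
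\[
S_A\models\tau\text{ under every model of }\Theta
\quad\Longleftrightarrow\quad
\Theta\vdash\beta_0\to[u_0]\mathsf{All}_\Pi\tau .
\]
\end{theorem}

\begin{proof}
The direction from right to left is soundness. For the converse, let $W$ consist of the words without repetition over the goal actions of $[u_0]\varphi$ that contain $\drop(\mathsf{true})$. This set is closed. Since $\drop(\mathsf{true})$ affects every formula, $\varphi^{u_0}$ is goal-free. It is plain for $\Phi$ and a suitable $K$, and it is provably equivalent to $[u_0]\varphi$ by Lemma~\ref{lem:elim}.

Suppose that $\Theta\not\vdash\beta_0\to\varphi^{u_0}$. As in the proof of Theorem~\ref{thm:main}, we obtain trees meeting the hypothesis of Lemma~\ref{lem:real}, one of whose roots satisfies $\beta_0\wedge\neg\varphi^{u_0}$. The second part of that lemma gives a model of $\Theta$ in which $\varphi^{u_0}$ is false in all states with belief base $\Sigma_0$. In this model, $\varphi$ is false in the initial state of $A$.
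\end{proof}

Since $\varphi$ may be an implication, the theorem also covers reasoning from finitely many assumed trace triples or temporal properties. These assumptions may mention goals.

\subsection{The Complexity of Verification}

We use two known results. First, validity in the modal $\mu$-calculus is decidable in exponential time \cite{EJ,Wil}. This includes simultaneous fixed points, which translate in the same way into alternating parity automata with one state per subformula. Second, alternating exponential space equals 2EXPTIME \cite{CKS}.

The lower bound rests on the fact that an update function cannot see the goal base. The agent can therefore use its goals as private memory with which to check the update function.

\begin{theorem}[complexity]\label{thm:complexity}
Deciding $\Theta\models\varphi$, for an action theory $\Theta$ and a sentence $\varphi$, is 2EXPTIME-complete. The upper bound holds even if $\varphi$ is written with the abbreviations for conditional actions, plans and $\mathsf{All}_\Pi\tau$.

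The following special case is already 2EXPTIME-hard: given a finite set $\Theta$ of belief triples and an agent with a finite initial belief base and no initial goals, decide whether finitely many given trace triples entail another one under all models of $\Theta$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $n$ be the length of the input. Expanding the abbreviations gives a sentence of size $2^{\mathrm{poly}(n)}$ and depth $\mathrm{poly}(n)$, with at most $n$ distinct goal actions. In the proof of Theorem~\ref{thm:main} we thus have $|W|\le(n+1)!$, and $\Phi$ and $K$ can be taken of polynomial size. The translation does not increase depth, and each level of depth multiplies the size by at most $2^{\mathrm{poly}(n)}$. So $\chi$ has exponential size and polynomial depth, and the same holds for $\Omega$. By Lemma~\ref{lem:tree}, condition (c) reduces to exponentially many validity tests for $\mu$-calculus formulas of exponential size. These take doubly exponential time.

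\emph{The machine.} For the lower bound, fix an alternating machine that uses exponential space and halts on all computation paths. For a given input, configurations are words of length $2^n$, with $n\ge2$ polynomial in the input length. They begin and end with a marker $\#$, and the size of the alphabet is a power of two. We may assume that every configuration has a $0$-successor and a $1$-successor, and that halting configurations are their own successors. Each letter of the $d$-successor is a function $\delta_d$ of the old letter and its two neighbours, with $\delta_d(\cdot,\#,\cdot)=\#$.

We may also assume strict alternation. A play starts from the initial configuration $C_0$, and $C_j$ is the $d_j$-successor of $C_{j-1}$. The universal player chooses $d_j$ for odd $j$, and the existential player for even $j$. The input is accepted iff the existential player can avoid rejecting configurations forever.

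\emph{The action theory.} A \emph{record} $x=(\kappa,f,m,\lambda_2,\lambda_1,\lambda_0)$ consists of a counter modulo $2^{n+1}$, a flag, a move bit and three letters. It is coded by $h=O(n)$ bits. A mental state holds two records: the bits of $x$ are the truth values of $\B p_1,\dots,\B p_h$, and those of $y$ are the truth values of $\G q_1,\dots,\G q_h$. We use one further atom $q_0$ and two belief capabilities $a_0,a_1$. The theory $\Theta$ says that after $a_d$ none of $q_0,\dots,q_h$ is believed, and that the new record $x'$ satisfies the following:
\begin{itemize}
\item $\kappa'=\kappa+1$, $\lambda_2'=\lambda_1$ and $\lambda_1'=\lambda_0$;
\item if $\kappa'\notin\{0,2^n\}$, then $f'=f$ and $m'=m$; otherwise $f'=0$;
\item if $\kappa'=2^n$, then $m'=d$.
\end{itemize}
Written bit by bit, these conditions form a set of belief triples of polynomial size. They leave $\lambda_0'$ free, and they leave $m'$ free when $\kappa'=0$.

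\emph{The agent.} The initial belief base consists of the atoms $p_j$ for the $1$-bits of $(0,1,0,\#,\#,\#)$, and there are no initial goals. We mark the components of $y$ by a superscript. Let $\due$ be the formula $\G q_0\wedge(\kappa=\kappa^y+2^n-1)$, with arithmetic modulo $2^{n+1}$. The program $\Pi$ consists of
\begin{align*}
\neg\due&\to do(a_d)&&(d=0,1),\\
\neg\G q_0&\to do(\adopt(q_j))&&(1\le j\le h),\\
x=y&\to do(\adopt(q_0)).
\end{align*}
Let $\iota$ be the conjunction of three conditions:
\begin{enumerate}
\item if $f=1$, then $\lambda_0$ is the letter of $C_0$ at position $\kappa\bmod2^n$;
\item $\lambda_0$ does not contain the rejecting state;
\item if $\due$ holds, then $\lambda_0=\delta_m(\lambda_2^y,\lambda_1^y,\lambda_0^y)$.
\end{enumerate}
The guards and $\iota$ are mental state formulas of polynomial size; for the first condition, note that all but polynomially many letters of $C_0$ are blank.

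Under any model of $\Theta$, no $q_j$ is ever believed during an execution. By the persistence axioms, $a_0$ and $a_1$ therefore preserve the truth value of each $\G q_j$. Adopting one atom does not affect the others. When $q_0$ is first adopted, $y$ equals the current $x$, and $y$ never changes afterwards. Exactly $2^n-1$ belief updates later, $\due$ becomes true and blocks further updates.

We claim that the input is accepted iff $\Theta$ has a model under which $\iota$ holds in all reachable states.

\emph{From a model to a strategy.} Take such a model. Both $a_d$ are always enabled, since they must change the counter. An infinite word $w$ over $\{0,1\}$ determines a sequence of belief updates, and hence a sequence of records. This sequence does not depend on the goal actions executed in between. Let $\lambda(k)$ and $m(k)$ be the values of $\lambda_0$ and $m$ after $k$ updates, and put $\lambda(-2)=\lambda(-1)=\#$.

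For every $k\ge0$, the agent can perform the first $k$ updates without adopting anything, copy $x$ into $y$, adopt $q_0$, and perform the next $2^n-1$ updates. The third condition gives
\begin{equation}\label{eq:cell}
\lambda(k+2^n-1)=\delta_{m(k+2^n-1)}\bigl(\lambda(k-2),\lambda(k-1),\lambda(k)\bigr).
\end{equation}
Cut the sequence $\lambda(0)\lambda(1)\cdots$ into blocks of length $2^n$, numbered from $0$. The move bit has a constant value $d_j$ on block $j$. By the first condition and \eqref{eq:cell}, the blocks are the configurations of the play $d_1d_2\cdots$. By the second condition, none is rejecting.

For odd $j$, the bit $d_j$ is letter number $j2^n$ of $w$. Set all other letters of $w$ to $0$. For even $j$, the bit $d_j$ is then a function of $d_1,d_3,\dots,d_{j-1}$. This function is a winning strategy for the existential player.

\emph{From a strategy to a model.} Given a winning strategy, assign a record $x_w$ to each $w\in\{0,1\}^*$ by starting from the initial record and following the conditions in $\Theta$. Take the free move bits from the strategy, and the free letters from the resulting play. Let $\Sigma_\epsilon$ be the initial belief base. For $w\ne\epsilon$, let $\Sigma_w$ consist of the atoms $p_j$ coding $x_w$ and a new atom $z_w$. Put $\T(a_d,\Sigma_w)=\Sigma_{wd}$. On every other belief base, let $a_d$ return the atoms $p_j$ coding some permitted next record.

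This is a model of $\Theta$. Every reachable belief base is some $\Sigma_w$, so the first two conditions of $\iota$ hold. Whenever $\due$ holds, $y$ is the record of $2^n-1$ updates earlier. Since the letters of a play satisfy \eqref{eq:cell}, the third condition holds too. This proves the claim.

Finally, $\iota$ is true initially. So it holds in all reachable states iff the trace triples $\Hoare{\top}{b}{\iota}$ hold for all $b\in\Pi$. Fix $b_0\in\Pi$; the trace triple $\Hoare{\top}{b_0}{\bot}$ never holds. Thus the input is rejected iff the former triples entail the latter under all models of $\Theta$. As 2EXPTIME is closed under complement, the special case is hard. By Theorems~\ref{thm:main} and~\ref{thm:agent}, these instances reduce to the general problem. The reduction is polynomial, because $\Phi$ consists of atoms and $\beta_0$ can be read off from the initial belief base.
\end{proof}

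\section{Possible Extensions}

Our arguments use fresh atoms, both to commute $\drop$ with belief updates and to construct models. They therefore do not settle the case of a fixed finite vocabulary. Nor do they cover first-order belief languages, or variants of GOAL in which dropping a goal also discards its consequences.

Theorem~\ref{thm:main} concerns all models of a finite action theory. We make no claim to axiomatise the full temporal theory of one arbitrary update function; for a fixed function, Theorem~\ref{thm:hoare} deals with single actions. It would also be interesting to admit arbitrary sentences about goals in the action theory. These would constrain the update function for all goal bases at once, whereas the Realisation Lemma builds only one goal base for each node.

\section{Conclusion}

For propositional GOAL over infinitely many atoms, with goal bases closed after belief updates, we have axiomatised the consequences of finite action theories about beliefs and enabledness, and shown that deciding them is 2EXPTIME-complete. Beyond the static properties of mental states and the immediate effects of $\adopt$ and $\drop$, three laws of goals suffice. A goal action overwrites its earlier effect, an enabled goal action commutes with belief updates, and a goal that can return is subject to blind commitment. Combined with the logic of fixed points, these laws extend completeness from single actions to plans with loops and to the temporal properties of fair executions of finite programs.

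\end{document}
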